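# Nonparametric instrumental variables without the stability condition: Oracle bounds and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for sieve estimators and sieve quasi-posteriors in the nonparametric instrumental variables model rest on a bound for the sieve measure of ill-posedness and on a stability condition for the sieve bias. This paper removes the second requirement. We assume a scalar regressor and instrument with bounded joint density, errors with bounded conditional variance, and a structural function in a Sobolev ball of known order $s>1/2$. We construct a quasi-Bayes procedure whose prior scale varies with direction, and prove an error bound that holds for every conditional expectation operator. If the instrument density is bounded below and not too many instruments are needed, the bound is within the square root of a logarithm of the minimax error for a known design.

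We then find the minimax $L_2$ rate when the sieve measure of ill-posedness has order $r$ and the joint density has smoothness $t\ge0$. Put $a=s+t$. If $a<r$, no estimator is uniformly consistent. If $a>r$, the rate is $n^{-\gamma}$, where
$$\gamma=\frac{a-r}{2a+(a-2r)_+/s+(r+1/2-a)_+},$$
up to a logarithmic factor when $a=2r$. This is slower than the classical rate unless $t=r-1/2$ and $s\ge r+1/2$.

## 1. Introduction

### 1.1. Overview

We observe $n$ independent copies of $(Y,X,W)$ satisfying
$$Y=g_0(X)+U,\qquad \mathbb E[U\mid W]=0,$$
where $(X,W)$ has a density $f$ on $[0,1]^2$. We call $f$ the design. Estimating $g_0$ in this nonparametric instrumental variables (NPIV) model requires inverting the unknown operator
$$(Kg)(w)=\int g(x)f(x,w)\,dx.$$

Let $P_J$ be the projection onto a wavelet space $V_J$ of dimension $2^J$. Let $\tau_J$ be the smallest singular value of $P_JKP_J$ on $V_J$, so that $\tau_J^{-1}$ is the sieve measure of ill-posedness. Kato [15] showed that quasi-posteriors on $V_J$ contract at the classical rate $n^{-s/(2s+2r+1)}$ when $g_0$ has smoothness $s$,
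$$\tau_J\gtrsim 2^{-Jr},\tag{1}$$
and
$$\|P_JK(g_0-P_Jg_0)\|\lesssim\tau_J\|g_0-P_Jg_0\|.\tag{2}$$

Condition (1) is commonly read as the description of how hard the problem is, and the stability condition (2) as a technicality. But (2) ties the unknown operator to a basis chosen by the statistician, and it concerns the part of $g_0$ that is never estimated. This raises two questions. What accuracy is attainable when nothing ties the operator to the basis? And what does the sieve measure alone say about that accuracy?

Theorem 1 addresses the first question. It gives one procedure whose error, for every $K$, is bounded by a sum of widths determined by $K$ and $s$. No stability, link or source condition is imposed. Each width of $K$ is also a lower bound for a statistician who knows the design (Proposition 1).

Theorem 2 answers the second question. Assume (1), let $f$ have smoothness $t\ge0$ in $x$, and put $a=s+t$. The minimax exponent over a Sobolev ball is as follows.

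| Range | Exponent |
|---|---|
| $a<r$ | no uniformly consistent estimator |
| $a=r$ | no polynomial rate |
| $r<a<r+1/2$ | $(a-r)/(a+r+1/2)$ |
| $r+1/2\le a\le 2r$ | $(a-r)/(2a)$ |
| $a>2r$ | $s(a-r)/(2sa+a-2r)$ |

For $a>r$ the upper and lower bounds match up to constants, except for a factor $\sqrt{\log n}$ when $a=2r$. The case $t=0$ is the Sobolev setting of [15] with (2) deleted. In that case the classical rate is never attainable. For example, with $s=3$ and $r=2$ the exponent falls from $3/11$ to $1/6$.

### 1.2. Literature review and contributions

The classical rate is due to Hall and Horowitz [11] and Chen and Reiss [7]. Blundell, Chen and Kristensen [4] introduced the sieve measure together with a stability condition. Versions of that condition are used in [6, 7, 15]. The quasi-Bayesian results of [14, 23] allow Gaussian process priors, under conditions linking the operator to the smoothness scale. Work on inverse problems with noisy operators [10, 12] also assumes mapping properties in a fixed scale.

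Meunier et al. [16] need only a one-sided link condition; see also [2]. They attain the classical rate when the first-stage sample is sufficiently large. A one-sided link condition bounds $\|Kg\|$ from below on an infinite-dimensional space, and our lower bounds show that (1) is not a substitute for it.

For a *known* operator, optimal recovery over an ellipsoid without any alignment condition is well understood [13, 19]. Seidman [20] showed that least squares projection can diverge in deterministic ill-posed problems. To our knowledge, neither a bound such as Theorem 1 for an arbitrary unknown NPIV operator, nor the minimax rates of Theorem 2, has been obtained before.

Several ingredients have precedents. Lower bounds from inscribed cubes and balls are classical [9]. Treating the omitted part of a function as additional noise is the approximation error method of Kaipio and Somersalo [18]. Products of moments from separate subsamples appear in split-sample and jackknife IV estimation [1, 3]. The role of the square root of the number of instruments is familiar from linear models with many weak instruments [5, 17].

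### 1.3. Organization and notation

Section 2 explains the idea informally. Section 3 gives the procedure and the general bound, and Section 4 gives the minimax rates. Section 5 contains the proofs and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the $L_2$, Euclidean and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The $m$th largest eigenvalue of $A$ is $\mu_m(A)$. Inequalities between symmetric operators refer to their quadratic forms. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters and the basis.

Let $\{\phi_l\}$ be a sufficiently regular Cohen–Daubechies–Vial basis [8] with coarsest level $J_0$. Put $\phi^J=(\phi_1,\dots,\phi_{2^J})^T$, and identify its span $V_J$ with $\mathbb R^{2^J}$. Level $j$ is the space $E_j=V_{j+1}\ominus V_j$. We use three properties of the basis:

- constants belong to $V_{J_0}$;
- the wavelets of level $j$ are bounded by $C2^{j/2}$;
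- at each point, a bounded number of the wavelets of each level are nonzero.

Fix $s>1/2$, let $B\phi_l=l^s\phi_l$, and write $\|g\|_s=\|Bg\|$. This is a Sobolev norm, and $\|g\|_\infty\lesssim\|g\|_s$.

## 2. The role of stability: Informal discussion

The population sieve solution differs from $P_Jg_0$ by
$$(P_JKP_J)^{-1}P_JK(I-P_J)g_0.$$
Without (2), a small high-frequency component can therefore imitate a much larger low-frequency one.

This leakage cannot be large in many directions at once, because $K$ is Hilbert–Schmidt. The few directions with severe leakage need light regularization, to keep their bias small. The many remaining directions need heavier regularization, to keep their total variance small. A single truncation level has to compromise between these needs.

We therefore use the family of priors $N(0,(mB^2)^{-1})$ for $m=1,2,4,\dots$. Roughly speaking, the $m$th worst direction is estimated under the $m$th prior, and the directions are learned from the data.

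Resolving the worst direction may take many instruments. With $d$ instruments and target accuracy $\varepsilon$, our procedure works at the effective sample size $n/(1+\varepsilon\sqrt d)$. The range $r<a<r+1/2$ of Theorem 2 shows that this loss cannot be avoided in general.

## 3. Main results

### 3.1. Posterior construction

Fix a constant $p>2$. Put $\kappa=(2s-1)/(2s+1)$ and $L=\lceil2/\kappa\rceil$. Split the sample into blocks $b=0,\dots,4L+2$, each of size $\lfloor n/(4L+3)\rfloor$. Let $\mathbb E_b$ denote the average over block $b$.

A *candidate* is a pair $(\varepsilon,J)$ such that
$$\varepsilon\in\{1/2,1/4,\dots\},\quad \varepsilon\ge1/n,\quad J\ge J_0,\quad 2^J\le\min(n,\varepsilon^{-p}).$$
For each candidate define
$$d=2^J,\qquad \rho=\frac1{1+\varepsilon\sqrt d},\qquad N=\rho n,\qquad \Lambda=\frac1{\rho\varepsilon^2}.$$
Let $k_0$ and $k$ be the smallest integers not less than $J_0$ with $2^{k_0}\ge\varepsilon^{-1/s}$ and $2^k\ge\Lambda^{2/(2s+1)}$. Then $k_0\le k$. The index $m$ runs over $\{1,2,4,\dots,2^{k_0}\}$. Put
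$$\hat K_bg=\mathbb E_b[\phi^J(W)g(X)],\qquad \psi_b(g)=\mathbb E_b[\phi^J(W)(Y-g(X))].$$
Let $\hat\Phi_b$ be the restriction of $\hat K_b$ to $V_k$, and let $\hat T=\hat K_0(I-P_k)B^{-1}$.

**Step 1 (quasi-posteriors).** The weight matrix
$$\hat\Omega_m=(I+N\hat T\hat T^*/m)^{-1}$$
accounts for the part of the prior outside $V_k$. On $V_k$, combine the prior $N(0,(mB^2)^{-1})$ with the quasi-likelihood $\exp\{-(N/2)\psi_1(g)^T\hat\Omega_m\psi_2(g)\}$. The precision matrix is
$$\hat A_m=mB^2+\frac N2\big(\hat\Phi_1^T\hat\Omega_m\hat\Phi_2+\hat\Phi_2^T\hat\Omega_m\hat\Phi_1\big).$$
When $\hat A_m$ is positive definite, the quasi-posterior is Gaussian. Denote its mean by $g_m^{(0)}$, and put $\hat C_m=P_{k_0}\hat A_m^{-1}P_{k_0}$, regarded as a matrix on $V_{k_0}$.

**Step 2 (selection).** Accept the candidate if
$$\hat A_m\ge(4\varepsilon^2)^{-1}I\ \text{ for all }m,\qquad \sum_m m\,\mu_m(\hat C_m)\le4\varepsilon^2.\tag{3}$$
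Select the accepted candidate with the smallest $\varepsilon$, breaking ties by the smallest $J$. Call its first component $\hat\varepsilon$.

**Step 3 (correction).** For the selected candidate and $i=0,\dots,2L-1$, set
$$g_m^{(i+1)}=g_m^{(i)}+\hat A_m^{-1}\big\{N\hat\Phi_{2i+3}^T\hat\Omega_m\psi_{2i+4}(g_m^{(i)})-mB^2g_m^{(i)}\big\}.\tag{4}$$

**Step 4 (splicing).** Let $S_m$ be the span of the leading $m'-1$ eigenvectors of $\hat C_{m'}$, taken over all dyadic $m'\le m$. Thus $S_1=\{0\}$. Put $S_{2^{k_0+1}}=V_{k_0}$, and let $Q_m$ be the projection onto $S_{2m}\ominus S_m$. Then
$$\sum_mQ_m=P_{k_0},\qquad \operatorname{rank}Q_m\le2m,\qquad \|Q_m\hat A_m^{-1}Q_m\|\le\mu_m(\hat C_m).\tag{5}$$
Define the estimator and the *spliced quasi-posterior* by
$$\hat g=\sum_mQ_mg_m^{(2L)},\qquad \hat\Pi=N\Big(\hat g,\ \sum_mQ_m\hat A_m^{-1}Q_m\Big).$$

If no candidate is accepted, set $\hat\varepsilon=1$, $\hat g=0$ and $\hat\Pi=\delta_0$. Given the basis, the only inputs are $s$ and $p$.

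### 3.2. Basic assumption and benchmark

Throughout, $C_1$ is a sufficiently large constant.

**Assumption 1.** $f\le C_1$, $\ \mathbb E[U^2\mid W]\le C_1$, and $\|g_0\|_s\le C_1$.

For a bounded operator $K$ and $N>0$, define
$$\omega_m(K,N)^2=m\,\mu_m\big((NK^*K+mB^2)^{-1}\big),\qquad \omega(K,N)^2=\sum_{m=1,2,4,\dots}\omega_m(K,N)^2.$$
By the Courant–Fischer formula, $\omega_m(K,N)$ is the radius of the largest centered $m$-dimensional $L_2$ ball contained in
$$\{h:(N/m)\|Kh\|^2+\|h\|_s^2\le1\}.\tag{6}$$
In particular, $\omega_1$ is equivalent to the usual modulus of continuity. The widths are nonincreasing in $N$, and
$$\omega_m(K,N)\le m^{-s},\qquad \omega(K,N/c)\le\sqrt c\,\omega(K,N)\quad(c\ge1).\tag{7}$$

Let $\varepsilon_n(K)$ be the smallest $\varepsilon$ among the candidates satisfying
$$\omega\Big(P_JK,\ \frac n{1+\varepsilon2^{J/2}}\Big)\le\varepsilon.\tag{8}$$
If there is no such candidate, put $\varepsilon_n(K)=1$.

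### 3.3. General theorem

**Theorem 1.** *Suppose that Assumption 1 holds and $n\ge4L+3$. There is a constant $C$, depending only on $s$, $p$, $C_1$ and the basis, with the following properties.*

*(i) $\mathbb P\{\hat\varepsilon>\varepsilon_n(K)\}\le C\varepsilon_n(K)^{\kappa/3}$.*

*(ii) For all $\varepsilon_0\in(0,1/2]$ and $M>0$,*
$$\mathbb P\{\hat\varepsilon\le\varepsilon_0,\ \|\hat g-g_0\|>M\hat\varepsilon\}+\mathbb E\big[1(\hat\varepsilon\le\varepsilon_0)\,\hat\Pi\{g:\|g-g_0\|>M\hat\varepsilon\}\big]\le C(M^{-2}+\varepsilon_0^{\kappa/3}).$$

*Proof.* See Section 5.1. ∎

Thus $\hat g$ converges, and $\hat\Pi$ contracts, at rate $\varepsilon_n(K)$ whenever this quantity tends to zero. Part (ii) also makes $\hat\varepsilon$ an observable measure of accuracy, up to constants. Injectivity of $K$ is not assumed.

The widths are intrinsic to the estimation problem.

**Proposition 1.** *Fix a design with $f\le C_1$ and marginal density $f_W\ge C_1^{-1}$. For every $m$ and every estimator $\tilde g$, which may depend on $f$, some law with this design satisfies Assumption 1 and*
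$$\mathbb P\{\|\tilde g-g_0\|\ge c\,\omega_m(K,n)\}\ge1/8.$$
*Here $c>0$ depends only on $s$, $C_1$ and the basis.*

**Corollary 1.** *For a design as in Proposition 1, let $R_n$ be the minimax root mean squared $L_2$ error under Assumption 1 when the design is known. Suppose that $R_n\to0$, and put $\bar R_n=R_n\sqrt{\log(1/R_n)}$. Suppose also that some $J_n\ge J_0$ with $2^{J_n}\le\bar R_n^{-2}$ satisfies*
$$\|Kh\|\lesssim\|P_{J_n}Kh\|+n^{-1/2}\|h\|_s\quad\text{for all }h.\tag{9}$$
*Then $\|\hat g-g_0\|=O_P(\bar R_n)$.*

*Proofs.* See Section 5.2. ∎

Condition (9) asks that the first $2^{J_n}$ instruments retain the information about smooth functions. It does not limit the leakage described in Section 2.

## 4. Minimax rates under the sieve measure alone

**Assumption 2.**

(i) $K$ is injective and $f_W\ge C_1^{-1}$.

(ii) $\tau_J\ge C_1^{-1}2^{-Jr}$ for all $J\ge J_0$.

(iii) $\|K(I-P_J)\|_{\rm HS}\le C_12^{-Jt}$ for all $J\ge J_0$.

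Part (iii) holds if $f$ is $t$-Hölder in $x$, uniformly in $w$. For $t=0$ it follows from Assumption 1. The restriction of $K$ to $E_J$ has squared Hilbert–Schmidt norm at least $2^J\tau_{J+1}^2$. The assumptions therefore force
$$r>1/2,\qquad 0\le t\le r-1/2,$$
and we consider this whole range.

Let $\mathcal F$ be the class of laws satisfying Assumptions 1 and 2. For $a=s+t>r$, define
$$\gamma=\frac{a-r}{2a+(a-2r)_+/s+(r+1/2-a)_+}.$$
At most one of the two positive parts is nonzero.

**Theorem 2.** *Let $C_1$ be sufficiently large.*

*(i) Suppose that $a>r$, and take $p>\max\{2,1/(a-r)\}$. Let $\delta_n=n^{-\gamma}$ if $a\ne2r$, and $\delta_n=n^{-\gamma}\sqrt{\log n}$ if $a=2r$. Then for every $M_n\to\infty$,*
$$\sup_{\mathcal F}\Big(\mathbb P\{\|\hat g-g_0\|>M_n\delta_n\}+\mathbb E\,\hat\Pi\{g:\|g-g_0\|>M_n\delta_n\}\Big)\to0.$$

*(ii) Let $\underline\delta_n$ equal $n^{-\gamma}$ if $a>r$, $(\log n)^{-3/2}$ if $a=r$, and $1$ if $a<r$. Then for some $c>0$,*
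$$\liminf_n\ \inf_{\tilde g}\ \sup_{\mathcal F}\mathbb P\{\|\tilde g-g_0\|\ge c\underline\delta_n\}>0.$$

*Proof.* See Sections 5.3 and 5.4. ∎

**Remark 1.** For fixed $p>2$, one procedure attains these rates for all $(r,t)$ with $a-r>1/p$.

**Remark 2.** Since $a-r\le s-1/2$,
$$\frac1\gamma\ge\frac{2a+(a-2r)/s}{a-r}=\frac1s\Big\{2s+1+\frac{r(2s-1)}{a-r}\Big\}\ge\frac{2s+2r+1}s.$$
Equality holds throughout exactly when $t=r-1/2$ and $s\ge r+1/2$. In that case the classical exponent survives the removal of (2). In every other case it is lost.

**Remark 3.** The severely ill-posed condition $\tau_J\ge C_1^{-1}\exp(-c2^J)$ holds, for large $C_1$, for the laws constructed below with $r=a+1$. Hence that condition without (2) permits no uniformly consistent estimator, for any finite $s$ and $t$.

The usual sieve method does not reach the exponent $\gamma$. Write $\mathbb E_n$ for the full sample average, and let
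$$\hat g_{\rm S}=\big(\mathbb E_n[\phi^{J_n}(W)\phi^{J_n}(X)^T]\big)^{-1}\mathbb E_n[\phi^{J_n}(W)Y]\in V_{J_n}.$$
This is the sieve minimum distance estimator, which maximizes the quasi-likelihood of [15].

**Proposition 2.** *Let $a>r$ and let $C_1$ be sufficiently large. Let $J_n\to\infty$ be deterministic and satisfy $J_n2^{J_n(2r+1)}=o(n)$, as in [15]. Then for some $c>0$,*
$$\liminf_n\ \sup_{\mathcal F}\mathbb P\{\|\hat g_{\rm S}-g_0\|\ge cn^{-(a-r)/(2a+1)}\}>0.$$

*Proof.* See Section 5.5. ∎

The denominator of $\gamma$ is always less than $2a+1$. The sieve estimator therefore loses a power of $n$, even where the classical rate is attainable.

## 5. Proofs

### 5.1. Proof of Theorem 1

Fix a candidate and an index $m$, and drop $m$ from the notation. Write $D=2^k$ and $\ell=\log(2/\varepsilon)$. Let $\Phi$ be the restriction of $P_JK$ to $V_k$, and put
$$T=P_JK(I-P_k)B^{-1},\qquad \Delta_b=\hat K_b-P_JK,$$
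$$A=mB^2+N\Phi^T\hat\Omega\Phi,\qquad \bar A=A+\varepsilon^{-2}I.$$
The definitions give
$$\rho^2d\varepsilon^2\le1,\quad \rho d\le\Lambda,\quad m\lesssim\varepsilon^{-2},\quad \log d+\log\Lambda\lesssim\ell,\tag{10}$$
and, since $\Lambda\ge\varepsilon^{-2}$ and $D\asymp\Lambda^{2/(2s+1)}$,
$$\rho\varepsilon^2D+\rho dD^{-2s}+D^{1-2s}+\varepsilon^{2-1/s}\lesssim\varepsilon^{2\kappa}.\tag{11}$$
Assumption 1 implies that for all $v,h\in L_2$,
$$\mathbb E[v(W)^2h(X)^2]\lesssim\|v\|^2\|h\|^2,\qquad \mathbb E[v(W)^2U^2]\lesssim\|v\|^2.\tag{12}$$

**Lemma 1.** *Let $F$ be a nonrandom $q\times d$ matrix and $H$ a nonrandom symmetric matrix on $V_j$. Put $|H|=\sup_x\|H\phi^j(x)\|$. Then*
$$\mathbb E\|F\Delta_bH\|\lesssim n^{-1/2}\log(q+2^j)\,\big(\|F\|_{\rm HS}\|H\|+\|F\|\,|H|\big).$$

*Proof.* We use the matrix Bernstein inequality [21, Theorem 6.1.1]. For independent centered $q_1\times q_2$ matrices with $\|Z_i\|\le R$, it states that
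$$\mathbb E\Big\|\sum Z_i\Big\|\le\sqrt{2v\log(q_1+q_2)}+\tfrac13R\log(q_1+q_2),$$
where $v=\|\sum\mathbb EZ_iZ_i^T\|\vee\|\sum\mathbb EZ_i^TZ_i\|$.

Here $F\Delta_bH$ is a centered average of the matrices $F\phi^J(W_i)\phi^j(X_i)^TH$. By (12),
$$nv\lesssim\|F\|_{\rm HS}^2\|H\|^2+\|F\|^2\|H\|_{\rm HS}^2.$$
Also $nR\lesssim\sqrt d\,\|F\|\,|H|$. The claim follows because $\|H\|_{\rm HS}\le|H|$ and $d\le n$. ∎

For $g\in V_k$ and distinct blocks $b,b'\ne0$, define the centered score
$$Z_{bb'}(g)=N\big\{\hat\Phi_b^T\hat\Omega\psi_{b'}(g)-\Phi^T\hat\Omega P_JK(g_0-g)\big\}.$$
Put
$$\beta=N\Phi^T\hat\Omega TBg_0-mB^2P_kg_0.$$
Then
$$N\hat\Phi_b^T\hat\Omega\psi_{b'}(g)-mB^2g=-A(g-P_kg_0)+\beta+Z_{bb'}(g).\tag{13}$$

**Lemma 2.** *Condition on block $0$, and suppose that $\sqrt N\|\hat T-T\|\le1/2$. Then $\|A^{-1/2}\beta\|^2\lesssim m$. For fixed $g\in V_k$, put $x=\bar A^{1/2}(g-P_kg_0)$ and $\zeta=\bar A^{-1/2}Z_{bb'}(g)$. Then $\mathbb E\zeta=0$ and*
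$$\|\operatorname{Cov}\zeta\|\lesssim1+\varepsilon^2\|x\|^2,\qquad \mathbb E\|\zeta\|^2\lesssim\varepsilon^{2\kappa}(\varepsilon^{-2}+\|x\|^2).$$

*Proof.* We have $\hat\Omega\le I$ and $N\|\hat\Omega^{1/2}\hat T\|^2\le m$. Hence $N\|\hat\Omega^{1/2}T\|^2\lesssim m$. Both $\sqrt N\hat\Omega^{1/2}\Phi A^{-1/2}$ and $\sqrt mBA^{-1/2}$ are contractions, which gives the bound on $\beta$.

Let $e=g-P_kg_0$ and $\nu=P_JK(g_0-g)=TBg_0-\Phi e$. Then
$$\|e\|\le\varepsilon\|x\|,\qquad N\|\hat\Omega^{1/2}\nu\|^2\lesssim m+\|x\|^2.$$
Independence of the blocks gives $\mathbb E\zeta=0$. For $u\in V_k$, condition on block $b$ and use (12) to obtain
$$\operatorname{Var}\{u^T\hat\Phi_b^T\hat\Omega\psi_{b'}(g)\}\lesssim\frac{1+\|e\|^2}n\,\mathbb E\|\hat\Omega\hat\Phi_bu\|^2+\frac{\|u\|^2\|\hat\Omega\nu\|^2}n.$$
By (12) again, $\mathbb E\|\hat\Omega\hat\Phi_bu\|^2\lesssim\|\hat\Omega^{1/2}\Phi u\|^2+d\|u\|^2/n$. Therefore
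$$\operatorname{Var}\{u^TZ_{bb'}(g)\}\lesssim(1+\varepsilon^2\|x\|^2)(\rho\,u^TAu+\rho^2d\|u\|^2)+\rho\|u\|^2(m+\|x\|^2).$$

Take $u=\bar A^{-1/2}y$ with $\|y\|=1$. Then $u^TAu\le1$ and $\|u\|\le\varepsilon$, and (10) gives the covariance bound. For the trace bound, sum over an orthonormal basis of vectors $y$. Use (10), (11) and
$$\operatorname{tr}\bar A^{-1}\le\sum_l(l^{2s}+\varepsilon^{-2})^{-1}\lesssim\varepsilon^{2-1/s}.\qquad∎$$

**Lemma 3.** *Put $Z=\{Z_{12}(P_kg_0)+Z_{21}(P_kg_0)\}/2$. With probability at least $1-C\ell^2\varepsilon^{\kappa/2}$,*
$$\sqrt N\|\hat T-T\|\le\tfrac12,\qquad \|\bar A^{-1/2}(\hat A-A)\bar A^{-1/2}\|\le\varepsilon^{\kappa/2},\qquad \|\bar A^{-1/2}Z\|^2\le\varepsilon^{-3}.\tag{14}$$

*Proof.* Choose $k'\ge k$ with $2^{k'(2s-1)}\asymp\Lambda^2$. Lemma 1 with $F=I$ gives
$$\sqrt N\,\mathbb E\|\Delta_0(P_{k'}-P_k)B^{-1}\|\lesssim\ell\sqrt\rho\,(\sqrt dD^{-s}+D^{1/2-s})\lesssim\ell\varepsilon^\kappa.$$
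For the remaining levels, (12) gives
$$N\,\mathbb E\|\Delta_0(I-P_{k'})B^{-1}\|_{\rm HS}^2\lesssim\rho d\,2^{-k'(2s-1)}\lesssim\Lambda^{-1}.$$
Markov's inequality now handles the first event in (14).

Next condition on block $0$. On $V_k$, put $H=(B^2+\varepsilon^{-2}I)^{-1/2}$. Then $\|H\|\le\varepsilon$ and $\|H^{-1}\bar A^{-1/2}\|\le1$. Wavelet localization gives $|H|^2\lesssim\varepsilon^{2-1/s}$. With $\Delta_1,\Delta_2$ restricted to $V_k$, the difference $\hat A-A$ is the symmetric part of
$$N\big(\Phi^T\hat\Omega\Delta_2+\Delta_1^T\hat\Omega\Phi+\Delta_1^T\hat\Omega\Delta_2\big).$$

For the two linear terms, apply Lemma 1 with $F=N\bar A^{-1/2}\Phi^T\hat\Omega$. Here $\|F\|\le\sqrt N$ and $\|F\|_{\rm HS}\le\sqrt{ND}$. After normalization by $\bar A^{-1/2}$ on both sides, their expected norms are at most
$$C\ell\sqrt\rho\,(\varepsilon\sqrt D+|H|)\lesssim\ell\varepsilon^\kappa.$$

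For the quadratic term, condition also on block $1$ and take $F=NH\Delta_1^T\hat\Omega$. By (12) and Lemma 1,
$$\mathbb E\|F\|_{\rm HS}\lesssim N\sqrt{d/n}\,|H|,\qquad \mathbb E\|F\|\lesssim N\ell(\varepsilon\sqrt d+|H|)/\sqrt n.$$
Its expected normalized norm is thus at most $C\ell^2\rho(\varepsilon\sqrt d\,|H|+|H|^2)\lesssim\ell^2\varepsilon^\kappa$. Markov's inequality handles the second event.

On the first event, Lemma 2 with $x=0$ gives $\mathbb E\|\bar A^{-1/2}Z\|^2\lesssim\varepsilon^{-2}$. This handles the third event. ∎

*Proof of Theorem 1.* For each $\varepsilon$ there are $O(\ell^2)$ pairs $(J,m)$. Summing over dyadic $\varepsilon$, we find that (14) holds for all candidates with $\varepsilon\le\varepsilon_0$ and all $m$, outside an event of probability $C\varepsilon_0^{\kappa/3}$. By enlarging $C$, we may assume that $\varepsilon_0$ in (ii), and $\varepsilon_n(K)$ in (i), are smaller than any given constant.

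*Step 1: a candidate satisfying (8) is accepted.* Let $\Sigma_m=(NK^*P_JK+mB^2)^{-1}$. The inverse of $P_k\Sigma_mP_k$ on $V_k$ is a Schur complement, which we call $A^\circ$. Its quadratic form is
$$u^TA^\circ u=m\|Bu\|^2+\min_z\{N\|\Phi u+Tz\|^2+m\|z\|^2\}.$$
Hence
$$A^\circ=mB^2+N\Phi^T(I+NTT^*/m)^{-1}\Phi.$$

The first bound in (14) gives $I+N\hat T\hat T^*/m\le2(I+NTT^*/m)$, so $A\ge A^\circ/2$. By (8), $\Sigma_m\le\Sigma_1\le\varepsilon^2I$. Thus $A^\circ\ge\varepsilon^{-2}I$ and $\bar A\le3A$. The second bound in (14) now gives
$$\hat A\ge A/2\ge A^\circ/4.$$
Consequently $\hat A\ge(4\varepsilon^2)^{-1}I$ and $\mu_m(\hat C_m)\le4\mu_m(\Sigma_m)$. So (3) holds, which proves (i).

*Step 2: an accepted candidate is accurate.* Condition on blocks $0,1,2$. Suppose that the selected candidate has $\varepsilon\le\varepsilon_0$ and satisfies (14) for all $m$.

From (3) and (14) we get $A\gtrsim\varepsilon^{-2}I$, and so $A\le\bar A\lesssim A$. It follows that $S=A^{1/2}\hat A^{-1}A^{1/2}$ satisfies $\|S-I\|\lesssim\varepsilon^{\kappa/2}$. Moreover, Lemma 2 holds with $A$ in place of $\bar A$.

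Put $x_i=A^{1/2}(g_m^{(i)}-P_kg_0)$. The log quasi-posterior has gradient $\beta+Z$ at $P_kg_0$. Hence $x_0=SA^{-1/2}(\beta+Z)$ and $\|x_0\|^2\lesssim\varepsilon^{-3}$. By (4) and (13),
$$x_{i+1}=(I-S)x_i+S(A^{-1/2}\beta+\zeta_i),\qquad \zeta_i=A^{-1/2}Z_{2i+3,2i+4}(g_m^{(i)}).\tag{15}$$

Each step uses new blocks, so Lemma 2 applies conditionally on the past. It gives
$$\mathbb E\|x_{i+1}\|^2\lesssim\varepsilon^\kappa\,\mathbb E\|x_i\|^2+\varepsilon^{-2}.$$
Since $L$ is fixed and $\kappa L\ge2$, we obtain $\mathbb E\|x_i\|^2\lesssim\varepsilon^{-2}$ for $L\le i\le2L$. The covariance bound of Lemma 2 then gives $\mathbb E\zeta_i\zeta_i^T\le CI$ for $L\le i<2L$.

Iterating (15) from $L$ to $2L$ yields
$$x_{2L}=(I-S)^Lx_L+\sum_{i=L}^{2L-1}(I-S)^{2L-1-i}S(A^{-1/2}\beta+\zeta_i).$$
The first term has mean squared norm $O(1)$. The terms in $\beta$ have squared norm $O(m)$. The terms in $\zeta_i$ have second moment matrices bounded by $CI$. Using (5) and $A^{-1}\lesssim\hat A^{-1}$, we get
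$$\mathbb E\|Q_m(g_m^{(2L)}-g_0)\|^2\lesssim m\|Q_mA^{-1/2}\|^2+\|Q_mA^{-1/2}\|_{\rm HS}^2\lesssim m\,\mu_m(\hat C_m).$$

Now sum over the orthogonal projections $Q_m$, use (3), and add $\|(I-P_{k_0})g_0\|^2\lesssim\varepsilon^2$. This gives the conditional bound $\mathbb E\|\hat g-g_0\|^2\lesssim\varepsilon^2$. By (3) and (5), the covariance of $\hat\Pi$ has trace at most $8\varepsilon^2$. Markov's inequality proves (ii). ∎

### 5.2. Proofs of Proposition 1 and Corollary 1

Given a design and a function $g$ with $\|g\|_s$ small enough that $\|g\|_\infty\le1/2$, let $Y\in\{-1,1\}$ satisfy
$$\mathbb E[Y\mid X,W]=(Kg)(W)/f_W(W).\tag{16}$$
This law has structural function $g$ and satisfies Assumption 1.

*Proof of Proposition 1.* Write $\omega_m=\omega_m(K,n)$. Let $h_1,\dots,h_m$ be an orthonormal basis for the span of a ball of radius $\omega_m$ in (6). For $\sigma\in\{-1,1\}^m$, put
$$g_\sigma=c_0\,\omega_m m^{-1/2}\sum_i\sigma_ih_i.$$
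Then $\|g_\sigma\|_s\le c_0$. If $\sigma$ and $\sigma'$ differ in one coordinate, then $n\|K(g_\sigma-g_{\sigma'})\|^2\le4c_0^2$. Under (16), the two sample laws therefore have Kullback–Leibler divergence $O(c_0^2)$. For small $c_0$ their total variation distance is at most $1/2$.

Estimate $\sigma_i$ by the sign of $\langle\tilde g,h_i\rangle$. By Assouad's lemma [22, Theorem 2.12], the expected number of errors is at least $m/4$ for some $\sigma$. For that $\sigma$, at least $m/8$ errors occur with probability at least $1/8$. On this event, $\|\tilde g-g_\sigma\|^2\ge c_0^2\omega_m^2/8$. ∎

*Proof of Corollary 1.* Proposition 1 and (7) give $\omega_m(K,n)\lesssim\min(R_n,m^{-s})$. Hence $\omega(K,n)\lesssim\bar R_n$. By (9), also $\omega(P_{J_n}K,n)\lesssim\bar R_n$.

Take a dyadic $\varepsilon\in[C'\bar R_n,2C'\bar R_n]$. Since $R_n\gtrsim\omega_1(K,n)\gtrsim n^{-1/2}$ and $p>2$, the pair $(\varepsilon,J_n)$ is eventually a candidate. By (7), the left side of (8) is at most $C\sqrt{1+2C'}\,\bar R_n$. This is at most $\varepsilon$ for large $C'$, and Theorem 1 applies. ∎

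### 5.3. Proof of Theorem 2(i)

For $J_0\le j\le J$, let $H_j$ be the inverse of $P_jKP_j$ on $V_j$. Then
$$I=H_jP_jK+G_jB,\qquad G_j=(I-H_jP_jK)(I-P_j)B^{-1}.$$
By Assumption 2 and $t\le r-1/2$,
$$\|G_j\|_{\rm HS}\lesssim2^{j(1/2-s)}+2^{j(r-t-s)}\lesssim2^{-j(a-r)}.$$

Every $m$-dimensional space contains some $h\ne0$ with $Bh$ orthogonal to the leading $m-1$ right singular vectors of $G_j$. For this $h$,
$$\|h\|\le\tau_j^{-1}\|P_JKh\|+m^{-1/2}\|G_j\|_{\rm HS}\|h\|_s.$$
By (6), it follows that
$$\omega_m(P_JK,N)\lesssim2^{jr}\sqrt{m/N}+2^{-j(a-r)}/\sqrt m.$$

Suppose that $2^J\asymp N^{1/(2a)}$. For $m\le\sqrt N$, choose $j$ with $2^{ja}\asymp\sqrt N/m$. Together with (7), this gives
$$\omega_m(P_JK,N)^2\lesssim\min\big\{m^{-2s},\ N^{-(a-r)/a}m^{(a-2r)/a}\big\}.\tag{17}$$
For $m>\sqrt N$, the second entry exceeds $m^{-1}\ge m^{-2s}$, so (17) still holds. Summing over dyadic $m$ gives
$$\omega(P_JK,N)\lesssim\begin{cases}N^{-(a-r)/(2a)},&a<2r,\\ N^{-1/4}\sqrt{\log N},&a=2r,\\ N^{-s(a-r)/(2sa+a-2r)},&a>2r.\end{cases}\tag{18}$$

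If $a\ge r+1/2$, take $d=2^J\asymp n^{1/(2a)}$. We claim that $\delta_n\sqrt d\lesssim1$. For $a<2r$ this is immediate, and for $a=2r$ it follows from $a>1$. For $a>2r$ it follows from
$$4a(a-r)=2a^2+2a(a-2r)\ge2a+(a-2r)/s.$$
Thus $n/(1+\delta_n\sqrt d)\asymp n$.

If $a<r+1/2$, then $a<2r$. Take $d\asymp n^{1/(a+r+1/2)}$. Then $\delta_n\asymp d^{-(a-r)}$ and $n/(1+\delta_n\sqrt d)\asymp d^{2a}$.

In both cases (18) gives $\omega(P_JK,n/(1+\delta_n\sqrt d))\lesssim\delta_n$. By (7), condition (8) holds for a dyadic $\varepsilon\in[C'\delta_n,2C'\delta_n]$ if $C'$ is large. The condition on $p$ makes $(\varepsilon,J)$ a candidate for large $n$. Hence $\sup_{\mathcal F}\varepsilon_n(K)\lesssim\delta_n$, and Theorem 1 completes the proof. ∎

### 5.4. Proof of Theorem 2(ii)

**Step 1: a family of designs.** We construct operators for which a low-frequency function is cancelled gradually, one level at a time.

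Let $O_j$ be the normalized Sylvester–Hadamard matrix on $E_j$. It is symmetric and orthogonal, with entries $\pm2^{-j/2}$. On the orthogonal complement of the constants, let $\Gamma_0$ be the identity within $V_{J_0}$ and $2^{-jr}O_j$ on each $E_j$.

Take $J_0\le j_0\le j_1$ and a power of two $m\le2^{j_0}$. For $j_0\le j\le j_1$ there are unit vectors $u_{j1},\dots,u_{jm}\in E_j$ such that:

- they have disjoint coordinate supports, with entries bounded by $\sqrt{2m}\,2^{-j/2}$;
- the vectors $v_{ji}=O_ju_{ji}$ have entries bounded by $\sqrt2\,2^{-j/2}$.

To obtain them, tensor the $i$th coordinate vector of $\mathbb R^m$ with copies of $(1,1,1,-1)/2$, and with one factor $(1,0)$ if needed. The vector $(1,1,1,-1)/2$ is fixed by the normalized Hadamard matrix of order four.

Choose positive weights $\alpha_{j_0}=1,\alpha_{j_0+1},\dots,\alpha_{j_1}$ such that
$$\sum_j\alpha_j^2\lesssim1,\qquad \sum_{j>j_0}\theta_j\lesssim1,\qquad\text{where }\theta_j=\sqrt m\,\alpha_j^{-1}2^{-j(r-t)}.\tag{19}$$
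Put $h_{ji}=\sum_{j'=j_0}^j\alpha_{j'}u_{j'i}$. Define $\Gamma$ by
$$\Gamma h_{ji}=2^{-jr}v_{ji},$$
and by $\Gamma=\Gamma_0$ on the orthogonal complement of all the $u_{ji}$. For $j>j_0$ this means
$$\Gamma u_{ji}=\alpha_j^{-1}\big(2^{-jr}v_{ji}-2^{-(j-1)r}v_{j-1,i}\big).\tag{20}$$

By the entry bounds and wavelet localization, the kernel of $\Gamma$ restricted to $E_j$ is bounded by
$$C\big(2^{-j(r-1/2)}+\theta_j2^{-jt}\big),$$
where $\theta_j=0$ outside $(j_0,j_1]$. These bounds are summable in $j$. For a small constant $\lambda>0$, the function
$$f(x,w)=1+\lambda\,\Gamma(w,x)$$
is therefore a density with values in $[1/2,3/2]$ and uniform marginals. Here $\Gamma(w,x)$ denotes the kernel. The same bounds give Assumption 2(iii).

For every $J$, the operator $\Gamma$ maps the mean-zero part of $V_J$ onto itself. Write $y\in E_j$ as $\sum_ic_iv_{ji}+y'$, with $y'$ orthogonal to the $v_{ji}$; the sum is empty if $j\notin[j_0,j_1]$. Then
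$$\Gamma^{-1}y=2^{jr}\Big(\sum_ic_ih_{ji}+O_jy'\Big),$$
which has norm at most $C2^{jr}\|y\|$ by (19). Summing over $j<J$ gives $\tau_J\gtrsim2^{-Jr}$. Above level $j_1$ we have $\Gamma=\Gamma_0$, so $K$ is injective. Thus the design satisfies Assumption 2.

The functions $h_{j_1i}$ are orthogonal and have norm at least one. Using their span in (6), we obtain
$$\omega_m(K,n)^{-2}\lesssim\frac nm\,2^{-2j_1r}+\sum_{j=j_0}^{j_1}2^{2js}\alpha_j^2.\tag{21}$$

**Step 2: the case $a\le r$.** Take $m=1$, and take $j_1\asymp\log n$ with $2^{2j_1r}\ge n$.

If $a<r$, let $j_0=J_0$ and $\alpha_j=2^{-(j-j_0)\{s+(r-a)/2\}}$. Then (19) holds, and (21) gives $\omega_1\gtrsim1$.

If $a=r$, choose $j_0$ with $2^{j_0s}\asymp j_1$, and let $\alpha_j=2^{-(j-j_0)s}$. Then $\theta_j\asymp1/j_1$, so (19) holds. Now (21) gives $\omega_1\gtrsim j_1^{-3/2}$.

Proposition 1 settles both cases.

**Step 3: two bounds for $a>r$.** Write $\varepsilon=2^{-j_0s}$, and suppose that
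$$\varepsilon\sqrt m\asymp2^{-j_1(a-r)}.\tag{22}$$
For $j>j_0$, put
$$\alpha_j=2^{-(j-j_0)s}w_j,\qquad w_j=2^{-(j_1-j)(a-r)/2}.$$
Then $\theta_j\asymp w_j$, so (19) holds. The sum in (21) is $O(\varepsilon^{-2})$. Hence $\omega_m(K,n)\gtrsim\varepsilon$ whenever $n\asymp m\varepsilon^{-2}2^{2j_1r}$.

First take $m=1$ and $2^{j_1}\asymp n^{1/(2a)}$, and determine $j_0$ from (22). Since $a-r<s$, we have $j_0<j_1$ for large $n$. Proposition 1 gives the lower bound
$$n^{-(a-r)/(2a)}.\tag{23}$$

Next take $m=2^{j_0}$ and $j_1=\lfloor j_0(s-1/2)/(a-r)\rfloor\ge j_0$, so that (22) holds. Choose $j_0$ with $n\asymp2^{j_0(2sa+a-2r)/(a-r)}$. Proposition 1 gives the lower bound
$$n^{-s(a-r)/(2sa+a-2r)}.\tag{24}$$

**Step 4: hiding the relevant instrument.** Use the weights of Step 3 with $m=1$ and
$$d=2^{j_1}\asymp n^{1/(a+r+1/2)},\qquad \varepsilon\asymp d^{-(a-r)}.$$
Abbreviate $u=u_{j_01}$, $h=h_{j_11}$, $v^\circ=v_{j_11}$ and $\tau=d^{-r}$.

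Split the wavelets of level $j_1$ into pairs. In the span of the $l$th pair, choose a unit vector $\chi_l$ orthogonal to $v^\circ$. For $\eta\in\{-1,1\}^{d/2}$, put
$$v=\sqrt{2/d}\sum_l\eta_l\chi_l,\qquad z=O_{j_1}v.$$
Then $z$ is a unit vector orthogonal to every $u_{j1}$. Moreover $\Gamma z=\tau v$, $\Gamma h=\tau v^\circ$ and $\langle u,h\rangle=1$. Define $\Gamma_\eta=\Gamma T_\eta$, where
$$T_\eta g=g+(z-h)\langle u,g\rangle+h\langle z,g\rangle.$$

The operator $T_\eta$ is a rank-two perturbation of the identity. The matrix in the Woodbury formula is
$$I_2+\begin{pmatrix}\langle u,z-h\rangle&\langle u,h\rangle\\ \langle z,z-h\rangle&\langle z,h\rangle\end{pmatrix}=\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$
Thus $T_\eta^{-1}$ is uniformly bounded. For $J>j_1$, $T_\eta$ preserves $V_J$. For $J\le j_1$, we have $P_J\Gamma_\eta=P_J\Gamma$. Injectivity and the lower bound on $\tau_J$ are therefore preserved.

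The kernel of $\Gamma_\eta-\Gamma$ is
$$\tau\{(v-v^\circ)(w)u(x)+v^\circ(w)z(x)\}.$$
It involves only levels up to $j_1$, and is bounded by $C\tau\sqrt d\le Cd^{-t}$. After decreasing $\lambda$ if necessary, every $\Gamma_\eta$ gives a design with values in $[1/2,3/2]$ and uniform marginals that satisfies Assumption 2. Finally, $\Gamma_\eta h=\tau v$.

Draw $\eta$ uniformly. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting mixture laws of the sample under (16), with $g=0$ and $g=c_0\varepsilon h$, respectively. For small $c_0$, all their components belong to $\mathcal F$.

The pairs $(X_i,W_i)_{i\le n}$ have the same law under both mixtures. Let $\mathcal G_i$ be generated by all these pairs and by $Y_1,\dots,Y_{i-1}$. A sign with mean $\xi$ has divergence at most $\xi^2$ from a fair sign. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le(c_0\lambda\varepsilon\tau)^2\sum_{i=1}^n\mathbb E\big(\mathbb E[v(W_i)\mid\mathcal G_i]\big)^2,\tag{25}$$
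where expectations are under $\mathbb P_1$. By bounded overlap and Jensen's inequality, the $i$th term of the sum is at most
$$\frac Cd\sum_l\mathbb E\Big[\chi_l(W_i)^2\big(\mathbb E[\eta_l\mid\text{sample},\eta_{-l}]\big)^2\Big].\tag{26}$$

Fix $\eta_{-l}$. Let $q_\pm$ be the density of one observation when $\eta_l=\pm1$, and let $\pi_\pm=q_\pm^{\otimes n}$. The densities $q_\pm$ are bounded above and away from zero. Flipping $\eta_l$ changes $v$ and $z$ by $O(d^{-1/2})$ in $L_2$. Hence
$$\mathsf h^2:=\int(\sqrt{q_+}-\sqrt{q_-})^2\lesssim\tau^2/d.$$

The conditional mean in (26) is $(\pi_+-\pi_-)/(\pi_++\pi_-)$. Given $\eta_{-l}$, the expectation in (26) is thus at most
$$\int\chi_l(w_i)^2(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le2(n-1)\mathsf h^2\int\chi_l^2q_++2\|\chi_l\|_\infty^2\mathsf h^2\lesssim n\tau^2/d.$$
Here we separated the $i$th factor from the others, and used $\|\chi_l\|_\infty^2\lesssim d\lesssim n$.

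Substituting into (25) gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim c_0^2\,n^2\varepsilon^2\tau^4/d\asymp c_0^2.$$
For small $c_0$, Pinsker's inequality shows that every test between the mixtures has error probabilities summing to at least $1/2$. The two structural functions do not depend on $\eta$ and are at distance at least $c_0\varepsilon$. This proves the lower bound
$$n^{-(a-r)/(a+r+1/2)}.\tag{27}$$

The largest of (23), (24) and (27) is $n^{-\gamma}$. ∎

### 5.5. Proof of Proposition 2

Write $J=J_n$, $\Phi=P_JKP_J$ and $\hat y=\mathbb E_n[\phi^J(W)Y]$. By the matrix Bernstein inequality, the empirical version of $\Phi$ has error $O_P(\sqrt{J2^J/n})=o_P(\tau_J)$, uniformly over $\mathcal F$. Hence
$$\|\hat g_{\rm S}\|=(1+o_P(1))\|\Phi^{-1}\hat y\|.$$
In both cases below we use (16) with $g_0$ orthogonal to $V_J$, so the estimation error is at least $\|\hat g_{\rm S}\|$. Let $c'>0$ be a small constant.

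Suppose first that $2^J\le c'n^{1/(2a+1)}$. Use the design of Step 3 above with $m=1$ and $j_1=J$, so that $\varepsilon\asymp2^{-J(a-r)}$. Take $g_0=c_0\varepsilon\alpha_Ju_{J1}$, which has $\|g_0\|_s\lesssim c_0$. By (20),
$$\Phi^{-1}\mathbb E\hat y=-c_0\varepsilon h_{J-1,1},$$
and this has norm at least $c_0\varepsilon$. The centered part of $\Phi^{-1}\hat y$ has mean squared norm at most $C2^{J(2r+1)}/n\lesssim(c')^{2a+1}\varepsilon^2$. For small $c'$, Chebyshev's inequality gives the claim.

Otherwise take $\Gamma=\Gamma_0$ and $g_0=0$. Let $\xi$ be the component of $\hat y$ in $E_{J-1}$. Then
$$\|\Phi^{-1}\hat y\|\gtrsim2^{Jr}\|\xi\|,\qquad \mathbb E\|\xi\|^2=2^{J-1}/n,\qquad \mathbb E\|\xi\|^4\lesssim(2^J/n)^2.$$
By the Paley–Zygmund inequality, with probability bounded away from zero the error is at least a constant times $2^{J(r+1/2)}/\sqrt n\gtrsim n^{-(a-r)/(2a+1)}$. ∎

## 6. Discussion

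The stability condition is a substantive restriction. With only a bounded density, deleting it always changes the minimax exponent in the mildly ill-posed case, and it can destroy uniform consistency. The sieve measure alone therefore does not describe the difficulty of an NPIV problem. The widths $\omega_m$ do describe it, up to a logarithm and under the conditions of Corollary 1.

Several questions remain. Our procedure needs the Sobolev order $s$, although it adapts to the operator. We have not removed the logarithmic factors in Corollary 1 and on the line $a=2r$, nor found the exact rate at $a=r$. Proposition 2 does not cover data-driven truncation levels. Finally, we have proved contraction of the spliced quasi-posterior, but not exact frequentist coverage of its credible sets.

## References

[1] Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* **13** 225–235.

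[2] Baquet, G. and Van Bever, G. (2026). Nonparametric instrumental kernel regression: The well- and misspecified setting under general link conditions. arXiv:2611.21391.

[3] Bibaut, A., Kallus, N. and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

[4] Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* **75** 1613–1669.

[5] Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* **73** 1673–1692.

[6] Chen, X. and Christensen, T. M. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quant. Econ.* **9** 39–84.

[7] Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* **27** 497–521.

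[8] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

[9] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[10] Efromovich, S. and Koltchinskii, V. (2001). On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* **47** 2876–2894.

[11] Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.* **33** 2904–2929.

[12] Hoffmann, M. and Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* **36** 310–336.

[13] Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46** 1603–1629.

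[14] Kankanala, S. (2025). Generalized Bayes in conditional moment restriction models. arXiv:2510.01036.

[15] Kato, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *Ann. Statist.* **41** 2359–2390.

[16] Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

[17] Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* **89** 2663–2686.

[18] Kaipio, J. and Somersalo, E. (2007). Statistical inverse problems: Discretization, model reduction and inverse crimes. *J. Comput. Appl. Math.* **198** 493–504.

[19] Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.* **52**.

[20] Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.* **30** 535–547.

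[21] Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230.

[22] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[23] Wang, Z., Zhou, Y., Ren, T. and Zhu, J. (2021). Quasi-Bayesian dual instrumental variable regression. arXiv:2106.08750.
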